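\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}

\title{The complete contact catalogue for optimal collision-free motion
of two robots with arbitrary endpoint velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two robots with double-integrator dynamics must move between given states
in $\R^d$, $d\ge2$, in a fixed time, keeping a minimum distance and
minimizing their squared acceleration. Kamm, Terpin, and D'Andrea proved
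that optimal rest-to-rest motions fall into eight contact families, and
left nonzero endpoint velocities open. We determine the catalogue for
arbitrary endpoint velocities. It has exactly fifteen families: a
trajectory has at most five isolated contacts, or one boundary arc with at
most two isolated contacts on each side. Exactly eleven families remain if
the relative velocity vanishes at a specified end, and eight if it vanishes
at both. The bounds hold for all stationary trajectories, and every family
is globally optimal on a nonempty open set of endpoint data. In the three
cases, a spectral certificate identifies the optimal family for all data if
and only if $d\ge4$, $d\ge3$, and $d\ge2$, respectively. In lower
dimensions the optimum is the cheapest stationary trajectory in the
catalogue.
\end{abstract}

\section{Introduction}

Collision-free trajectories for robot fleets are usually computed
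numerically, since the separation constraints are nonconvex. A standard
model combines double-integrator dynamics with a squared-acceleration cost.
It has been treated by sequential convex programming \cite{augugliaro}, by
prioritized planning \cite{beaver}, and by inserting contacts one at a time
\cite{fleet}. Methods of the last kind are organized around the ways in
which two robots can touch. When a plan is revised during execution, the
robots are already moving, so this structure is needed for nonzero endpoint
velocities.

Exact descriptions of two-robot motion are known for the squared-velocity
cost \cite{hu} and for total path length \cite{kirkpatrick}. For squared
acceleration, the closest work is that of Kamm, Terpin, and D'Andrea
\cite{ktd}. Assuming zero initial and final velocities and strict initial
separation, they show that global minimizers are planar, that they belong
to eight contact families, and that these families partition the endpoint
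data \cite[Theorems~2.8 and~2.9]{ktd}. Their count uses that the contacts
of a global minimizer are ordered along an open semicircle. This property,
like planarity, can fail when the endpoints move, and they name that case
as a direction for future work. Their fleet planner \cite{fleet} accepts
general endpoint states but does not classify contact patterns.

A second line of work concerns global optimality. For polynomial curves
among spherical obstacles, Graesdal, Amice, Parrilo, and Tedrake
\cite{graesdal} show that a semidefinite relaxation is tight exactly when
additional spatial dimensions do not lower the cost. We use this lifting
idea, together with the principle from low-rank semidefinite programming
that rank-deficient local minimizers are global \cite{burer,journee}.

\begin{framed}
\noindent\textbf{Contributions.}
We extend the catalogue of \cite{ktd} to all feasible endpoint states in
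every dimension $d\ge2$. Let $k\in\{0,1,2\}$ count the ends at which the
relative velocity may be nonzero. We prove sharp contact bounds for all
stationary trajectories (Theorem~\ref{thm:bounds}). They give $8$, $11$, or
$15$ families, and each family is attained by unique global minimizers on
an open set of data (Theorem~\ref{thm:catalogue}). We also prove that
trajectories passing a spectral test exist for all data if and only if
$d\ge2+k$, in which case the families partition the endpoint space
(Theorems~\ref{thm:certificate} and~\ref{thm:regime}). For $d\ge3+k$, every
local minimizer is global. In the rest-to-rest case, our results extend the
eight-family theorem from global minimizers to all stationary trajectories.
They also prove that the eight regions, which \cite{ktd} displays
numerically, have nonempty interior.
\end{framed}

\section{Results}

The relative position of the robots must stay outside a ball. It can touch
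the sphere at an isolated time (P), follow it along an arc (A), or be
unaffected by it (F). Table~\ref{tab:summary} shows how many contacts are
possible. The rest-to-rest families are
\[
 \mathrm F,\ \mathrm P,\ \mathrm{PP},\ \mathrm{PPP},\
 \mathrm A,\ \mathrm{PA},\ \mathrm{AP},\ \mathrm{PAP}.
\]
Each moving endpoint permits one more isolated contact on its side. This
adds the seven families
\[
 \mathrm{PPPP},\ \mathrm{PPPPP},\ \mathrm{PPA},\ \mathrm{APP},\
 \mathrm{PPAP},\ \mathrm{PAPP},\ \mathrm{PPAPP}.
\]
All fifteen occur in the plane, and higher dimensions add none.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\hline
Relative endpoint & Contacts & Contacts before, & Families & Certificate for\\
velocities & without an arc & after an arc & & all data iff\\
\hline
both zero & $\le3$ & $\le1,\ \le1$ & $8$ & $d\ge2$\\
final velocity zero & $\le4$ & $\le2,\ \le1$ & $11$ & $d\ge3$\\
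arbitrary & $\le5$ & $\le2,\ \le2$ & $15$ & $d\ge4$\\
\hline
\end{tabular}
\caption{Summary of the results. The contact bounds are sharp in every
dimension $d\ge2$.}
\label{tab:summary}
\end{table}

\subsection{Problem formulation}

Fix $T>0$ and $d\ge2$, and scale the required separation to one. As in
\cite{ktd}, the cost splits into a barycentric part, minimized by a cubic,
and a relative part. Given a \emph{datum} $\omega=(r_0,v_0,r_T,v_T)$, the
relative position $r\in H^2((0,T);\R^d)$ solves
\begin{equation}\label{eq:problem}
\begin{gathered}
 \min_r\ \frac12\int_0^T\norm{\ddot r}^2\dd t
 \quad\text{subject to}\quad \norm{r(t)}\ge1\ \text{ on }[0,T],\\
 (r,\dot r)(0)=(r_0,v_0),\qquad (r,\dot r)(T)=(r_T,v_T).
\end{gathered}
\end{equation}
Fix $k_0,k_T\in\{0,1\}$ and put $k=k_0+k_T$. Let
$\mathcal D=\mathcal D_{k_0,k_T}$ consist of the data that admit a feasible
trajectory and satisfy
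\[
 v_0=0\ \text{ if }k_0=0,\qquad v_T=0\ \text{ if }k_T=0.
\]
Thus $\mathcal D_{1,1}$ contains all feasible data. Feasibility is
automatic if $\norm{r_0},\norm{r_T}>1$, but we also allow contact at either
end. The direct method gives a global minimizer for each
$\omega\in\mathcal D$. Local minimality refers to the $H^2$ norm.

We write $W=\operatorname{span}\{r_0,v_0,r_T,v_T\}$, and $\bar r$ for the
\emph{free cubic} with endpoint states $\omega$. A function is
\emph{clamped} if it vanishes with its first derivative at $0$ and $T$. The
space $\mathcal H$ of clamped scalar $H^2$ functions carries the norm
$\norm{\ddot h}_{L^2}$. Distributional derivatives are denoted by $D^j$.

\subsection{Optimal trajectory characterization}

We first bound the contacts of stationary trajectories. We then decide when
a stationary trajectory can be certified as globally optimal, and combine
both results in the catalogue. Throughout, $\omega\in\mathcal D$. All
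proofs are in Appendix~\ref{app:proofs}.

\subsubsection{Contact laws}

The \emph{active set} is $\mathcal A=\{t\in(0,T):\norm{r(t)}=1\}$. Its
connected components are the \emph{contacts}. A contact is \emph{isolated}
if it is an isolated point of $\mathcal A$, and a \emph{boundary arc} if it
has positive length. A feasible $r$ is \emph{stationary} if there is a
locally finite measure $\mu$ on $(0,T)$ with
\begin{equation}\label{eq:EL}
 D^4r=r\,\mu,\qquad \mu\ge0,\qquad \supp\mu\subseteq\mathcal A .
\end{equation}
Since $r$ never vanishes, it determines its \emph{multiplier} $\mu$. Every
local minimizer is stationary (Lemma~\ref{lem:laws}).

\begin{theorem}[Contact bounds]\label{thm:bounds}
The active set of a stationary trajectory consists of either
\begin{enumerate}
\item[(a)] at most $3+k$ points, or
\item[(b)] one boundary arc, at most $1+k_0$ points before it, and at most
$1+k_T$ points after it.
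\end{enumerate}
The multiplier is finite. It consists of atoms at the isolated contacts and
arc endpoints and, on the arc, of the density
\begin{equation}\label{eq:density}
 \Lambda=-3\norm{\ddot r}^2-4\inner{\dot r,r^{(3)}}\ge0 .
\end{equation}
\end{theorem}

The planar reduction of \cite[Proposition~2.6]{ktd} also extends to all
stationary trajectories, with one more dimension for each moving endpoint.

\begin{proposition}[Dimension reduction]\label{prop:dimension}
The image of a stationary trajectory spans a linear subspace of dimension
at most $\min\{2+k,\,1+\dim W\}$.
\end{proposition}

\subsubsection{Global optimality certificate}

For a finite multiplier, set
\[
 \rho(\mu)=\sup\Bigl\{\int h^2\dd\mu:\ h\in\mathcal H,\
 \norm{\ddot h}_{L^2}=1\Bigr\}.
\]
Call a stationary trajectory \emph{certified} if $\rho(\mu)\le1$. The
reproducing kernel of $\mathcal H$ is the symmetric Green function
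\[
 G(t,s)=\frac{t^2(T-s)^2}{6T^3}\,(3Ts-Tt-2ts),\qquad t\le s,
\]
which is strictly positive on $(0,T)^2$ \cite[Lemma~A.4]{ktd}. If
$B:\mathcal H\to L^2(\mu)$ is the restriction map, then $K=BB^*$ is the
integral operator with kernel $G$, and $\rho(\mu)=\norm B^2=\norm K$. For a
trajectory without an arc, $\rho(\mu)$ is therefore the largest eigenvalue
of a matrix of order at most five. The inequality
$h(t)^2\le G(t,t)\norm{\ddot h}_{L^2}^2$ gives
\begin{equation}\label{eq:trace}
 \rho(\mu)\le\int G(t,t)\dd\mu(t),\qquad
 G(t,t)=\frac{t^3(T-t)^3}{3T^3}.
\end{equation}

That $\rho(\mu)\le1$ suffices for optimality follows from the cost identity
of \cite{ktd}. The next theorem determines in which dimensions it is also
necessary.

\begin{theorem}[Exactness of the certificate]\label{thm:certificate}
\leavevmode
\begin{enumerate}
\item[(i)] A certified trajectory is a global minimizer, and all global
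minimizers then have its multiplier. It is the only one if $\rho(\mu)<1$.
\item[(ii)] If $d\ge3+k$, every local minimizer is certified.
\item[(iii)] A certified trajectory exists if $d\ge2+k$. In any dimension,
one exists if $W\ne\R^d$, or if some vector $e$ satisfies
$\inner{e,\bar r}>0$ on $(0,T)$.
\item[(iv)] If $2\le d\le1+k$, some datum in $\mathcal D$ has no certified
trajectory.
\end{enumerate}
\end{theorem}

\subsubsection{The contact catalogue}

The \emph{pattern} of a stationary trajectory lists the components of
$\supp\mu$ in temporal order, with P for a point and A for an interval. The
empty pattern is F. For the minimizers studied in \cite{ktd}, this agrees
with the labels used there. Define
\[
 \mathfrak L=\{\mathrm F\}\cup\{\mathrm P^m:1\le m\le3+k\}\cup
 \{\mathrm P^i\mathrm A\mathrm P^j:0\le i\le1+k_0,\ 0\le j\le1+k_T\}.
\]
This set has $8$, $11$, or $15$ elements for $k=0$, $1$, or $2$.

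\begin{theorem}[Contact catalogue]\label{thm:catalogue}
Let $d\ge2$. For every datum in $\mathcal D$, every stationary trajectory
has its pattern in $\mathfrak L$. Conversely, for each $\pi\in\mathfrak L$
there is a nonempty open subset of $\mathcal D$, with strictly separated
endpoints, on which the global minimizer is unique, is certified, and has
pattern $\pi$.
\end{theorem}

\paragraph{Constructions.}
Theorem~\ref{thm:bounds} makes the problem finite dimensional, through the
shooting parameters used in \cite{ktd}. Choose the initial acceleration and
jerk, and at most $4+k$ event times $t_i$ with masses $m_i\ge0$.
Optionally, declare two consecutive events to be the entry and exit of an
arc; these two may lie at $0$ or $T$. Starting from $(r_0,v_0)$, solve
$r^{(4)}=0$ off the arc and $r^{(4)}=\Lambda r$ on it, with $\Lambda$ given
by the formula in \eqref{eq:density}. At each event in $(0,T)$, add
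$m_ir(t_i)$ to the jerk.

The construction is \emph{admissible} if it is feasible for $\omega$, has
unit norm at the events and on the arc, and has $\Lambda\ge0$ on the arc.
By Theorem~\ref{thm:bounds}, the admissible constructions are exactly the
stationary trajectories. Hence, for all data and all $d\ge2$, the global
minimizers are the admissible constructions of least cost.

\paragraph{Regime regions.}
The certificate removes the need to compare costs. For $\pi\in\mathfrak L$,
let $\mathcal R_\pi\subseteq\mathcal D$ be the set of data that have a
certified admissible construction with pattern $\pi$.

\begin{theorem}[Regime map]\label{thm:regime}
The regions $\mathcal R_\pi$, $\pi\in\mathfrak L$, are pairwise disjoint
and have nonempty interior in $\mathcal D$. On $\mathcal R_\pi$, the global
minimizers are exactly the certified admissible constructions, and all have
pattern $\pi$. The regions cover $\mathcal D$ if and only if $d\ge2+k$.
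\end{theorem}

\section{Discussion}

However fast the robots move at the ends of the horizon, their optimal
relative motion consists of at most six cubic pieces and at most one
boundary arc. Replanning from a moving state to a goal at rest involves
exactly eleven families. In three dimensions, one eigenvalue test then
decides whether a stationary candidate is globally optimal.

Two limitations remain. First, the certificate is unavailable for some data
in the plane with a moving endpoint, and in three dimensions with two. The
catalogue is still complete there, but for such data we select the optimum
only by comparing costs. Second, we have not extended the certified
numerical procedure of \cite{ktd}, whose termination proof relies on a
unique selected minimizer. Bounds on velocity or acceleration are also
outside our model.

\appendix
\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof roadmap.}
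\textbf{(i) Escape.} Once the second derivative of the gap
$\norm r^2-1$ fails to decrease from one contact to the next, at most one
more contact can follow. If one does, the trajectory never comes to rest.
This gives the contact bounds.
\textbf{(ii) Lifting.} All coordinates of a stationary trajectory solve one
scalar equation. This bounds the dimension, and a spare direction forces
the certificate.
\textbf{(iii) Realization.} Every family arises by perturbing a single
cubic that has sixth-order contact with the circle.

\subsection{Proof of Theorem~\ref{thm:bounds}}

Write
\[
 b=\norm r^2-1,\qquad
 \gamma=\tfrac12\ddot b=\norm{\dot r}^2+\inner{r,\ddot r}.
\]
The following local facts are due to Kamm, Terpin, and D'Andrea
\cite[Appendix~A]{ktd}. We recall the proofs to show that the endpoint data
play no role.

\begin{lemma}[Local laws]\label{lem:laws}
Every local minimizer is stationary. A stationary $r$ is $C^2$ on $(0,T)$
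and cubic on intervals disjoint from $\supp\mu$, and its jerk jumps by
$\mu(\{t\})r(t)$ at $t$. The quantity
$E=\frac12\norm{\ddot r}^2-\inner{\dot r,r^{(3)}}$ is constant, and
\begin{equation}\label{eq:gap}
 D^4b=f\dd t+2\mu,\qquad
 f=6\norm{\ddot r}^2+8\inner{\dot r,r^{(3)}}=10\norm{\ddot r}^2-8E .
\end{equation}
\end{lemma}

\begin{proof}
Let $r$ be a local minimizer. For $0\le\phi\in C_c^\infty(0,T)$ and
$\varepsilon\ge0$, the curve $(1+\varepsilon\phi)r$ is feasible. Hence
$\phi\mapsto\int\inner{\ddot r,D^2(\phi r)}\dd t$ is a positive
distribution, and so a locally finite measure $\mu\ge0$. It vanishes off
$\mathcal A$, where both signs of $\varepsilon$ are allowed. Split a vector
test function as $\eta=\phi r+\eta_\perp$ with
$\phi=\inner{\eta,r}/\norm r^2$. Both curves $r\pm\varepsilon\eta_\perp$
are feasible, so $\eta_\perp$ contributes no first variation. Approximating
$\phi$ in $H^2$ gives
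$\int\inner{\ddot r,\ddot\eta}\dd t=\int\inner{r,\eta}\dd\mu$, which is
\eqref{eq:EL}.

By \eqref{eq:EL}, the jerk has locally bounded variation and derivative
$r\mu$. This gives the regularity and the jumps. On $\mathcal A$ the gap
$b$ is minimal, so $\inner{r,\dot r}=0$ there. The product rule now gives
$DE=-\inner{\dot r,r}\mu=0$ and \eqref{eq:gap}.
\end{proof}

Fix a stationary $r$. On $\mathcal A$ we have $b=\dot b=0$ and
$\gamma\ge0$, and a point of $\mathcal A$ with $\gamma>0$ is isolated. A
\emph{bridge} is a component $(t_0,t_1)$ of $(0,T)\setminus\mathcal A$ with
$0<t_0<t_1<T$. Call it \emph{rising} if $\gamma(t_0)\le\gamma(t_1)$, and
\emph{falling} if $\gamma(t_0)\ge\gamma(t_1)$.

The idea of comparing $\gamma$ at consecutive contacts comes from
\cite[Lemma~A.9]{ktd}, and the argument below follows that lemma up to
\eqref{eq:sigma}. That lemma assumes planar motion, ordered normals in a
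semicircle, and negative tangential jerks. Steps~3 and~4 below need none of
these.

\begin{lemma}[Return]\label{lem:return}
Let $(t_0,t_1)$ be a rising bridge. Then $\gamma(t_1)>0$. If $(t_1,t_2)$ is
also a bridge, then it is rising, and
\begin{gather}
 (t_2-t_1)^2\,\norm{\dot r(t_1)}^2>6,\label{eq:long}\\
 \inner{\dot r(t_2),\ddot r(t_2)}>0,\qquad
 \inner{\dot r(t_2),r^{(3)}(t_2^-)}>0.\label{eq:signs}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: the first bridge.}
Translate time so that $(t_0,t_1)=(-\ell,0)$, and let $r_L$ be the cubic
that agrees with $r$ on this interval. Its gap has double zeros at both
ends, so
\[
 b_L=\norm{r_L}^2-1=t^2(t+\ell)^2(q_0+q_1t+q_2t^2).
\]
The leading coefficient $q_2$ is a squared norm, and
$\gamma(0)-\gamma(-\ell)=\ell^3(q_1-\ell q_2)$. Hence
$q_1\ge\ell q_2\ge0$. For $-\ell<t<0$, positivity of the gap gives
$0<q_0+t(q_1+q_2t)\le q_0$. Therefore
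\[
 b_L=\sum_{i=2}^6p_it^i,\qquad p_i\ge0,\qquad p_2=\gamma(0)>0 .
\]

\emph{Step 2: the second bridge.}
The remaining claims are invariant under time scaling, so let $t_2=1$. On
$[0,1]$, write
\[
 r=n+vt+at^2+Jt^3=r_L+\lambda t^3n,\qquad \lambda=\mu(\{0\})/6\ge0,
\]
where $\norm n=1$ and $v\perp n$. Put
\[
 \sigma=-\inner{n,a},\qquad j=\inner{n,J},\qquad
 \kappa=\norm J^2,\qquad w=\norm v .
\]
We have $b=b_L+2\lambda t^3\inner{n,r}-\lambda^2t^6$, and $b$ has double
zeros at $0$ and $1$. Thus, for some $c\in\R$,
\begin{equation}\label{eq:two-forms}
 b=b_L+2\lambda t^3-2\lambda\sigma t^5+(2\lambda j-\lambda^2)t^6
  =t^2(1-t)^2(p_2+ct+\kappa t^2).
\end{equation}
The equation $6b(1)-\dot b(1)=0$ reads
$2\lambda(\sigma-3)=4p_2+3p_3+2p_4+p_5>0$. Hence
\begin{equation}\label{eq:sigma}
 \lambda>0,\qquad \sigma>3,\qquad w^2=p_2+2\sigma>6,
\end{equation}
which proves \eqref{eq:long}. Comparing the coefficients of $t^3$ and $t^5$
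in \eqref{eq:two-forms} gives
\begin{equation}\label{eq:coefficients}
 2j+2\inner{v,a}=p_3+2\lambda=c-2p_2,\qquad
 2\inner{a,J}=p_5-2\lambda\sigma=c-2\kappa .
\end{equation}
So $c\ge2\lambda>0$ and $2\kappa-c\le2\lambda\sigma\le c\sigma$. We record
\begin{equation}\label{eq:consequences}
 j+\inner{v,a}\ge0,\qquad \frac c2\ge\frac{\kappa}{1+\sigma}.
\end{equation}
The second bridge is rising because $\gamma(1)=p_2+c+\kappa>\gamma(0)$.

\emph{Step 3: the jerk is large.}
Set $n'=r(1)$ and $\Delta=n'-n=v+a+J$, so that $\norm\Delta\le2$. Also set
\[
 C=\inner{n,n'}=1-\sigma+j,\qquad S=\sqrt{1-C^2},\qquad
 \tau=\norm{J-jn}.
\]
By \eqref{eq:sigma},
\begin{equation}\label{eq:j}
 2+C<j<\tfrac12w^2-(1-C).
\end{equation}
Insert $a=\Delta-v-J$ in the first inequality of \eqref{eq:consequences}.
Since $v\perp n$, this gives
\[
 w^2\le j+\inner{v,n'}-\inner{v,J}\le j+w(S+\tau).
\]
The upper bound in \eqref{eq:j} then yields
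\[
 S+\tau\ge\frac w2+\frac{1-C}{w}\ge\frac{4-C}{\sqrt6}.
\]
Here we used that $w>\sqrt6$ and that the middle expression increases in
$w$ for $w\ge2$. Add the lower bound in \eqref{eq:j} and use $C^2+S^2=1$:
\begin{align*}
 j+\tau&>2+\frac4{\sqrt6}+\Bigl(1-\frac1{\sqrt6}\Bigr)C-S\\
 &\ge2+\frac4{\sqrt6}-\sqrt{1+\Bigl(1-\frac1{\sqrt6}\Bigr)^2}
 >2+\frac85-\frac65=\frac{12}5 .
\end{align*}
Consequently $\kappa=j^2+\tau^2>72/25>25/9$, so $\norm J>5/3$.

\emph{Step 4: the signs at the return.}
Let $v'=\dot r(1)=\Delta+a+2J$. By \eqref{eq:coefficients},
\[
 \inner{v',J}=\inner{\Delta,J}+\kappa+\frac c2
 \ge\norm J^2-2\norm J+\frac c2 .
\]
This is positive if $\norm J\ge2$. Otherwise $\sigma=1+j-C<4$, so
$c/2\ge\kappa/5$ by \eqref{eq:consequences}. Step~3 then gives
$\inner{v',J}\ge\frac65\norm J^2-2\norm J>0$.

Finally, the coefficient of $(t-1)^3$ in the expansion of $b$ at $1$ is
\[
 2\inner{n',J}+\inner{v',\ddot r(1)}=2p_2+3c+4\kappa .
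\]
Hence $\inner{v',\ddot r(1)}\ge4\norm J^2-2\norm J>0$.
\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
If $(t_0,t_1)$ is a rising bridge, then $\mathcal A\cap(t_1,T)$ has at most
one point. If it has one, then $v_T\ne0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:return}, $t_1$ is isolated. If $\mathcal A\cap(t_1,T)$ is
nonempty, it therefore has a first point $t_2$. The bridge $(t_1,t_2)$ is
rising, so $t_2$ is isolated too. Let $t_2+h$ be the next point of
$\mathcal A\cup\{T\}$.

By \eqref{eq:signs}, $v'=\dot r(t_2)\ne0$. Both $r(t_2)$ and the jump of
the jerk at $t_2$ are orthogonal to $v'$. So \eqref{eq:signs} gives
\[
 \inner{v',r(t_2+s)}=\norm{v'}^2s+\alpha_2s^2+\alpha_3s^3
 \quad(0\le s\le h),\qquad \alpha_2,\alpha_3>0 .
\]
If $t_2+h<T$, then \eqref{eq:long} applies to the bridges $(t_1,t_2)$ and
$(t_2,t_2+h)$. This leads to the contradiction
$1=\norm{r(t_2+h)}\ge\norm{v'}h>\sqrt6$. Thus $t_2+h=T$, and
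differentiation at $s=h$ gives $\inner{v',v_T}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
By Lemma~\ref{lem:escape}, a rising bridge is followed by at most $k_T$
bridges. So there are at most $1+k_T$ rising bridges and, by time reversal,
at most $1+k_0$ falling ones. Every bridge is rising or falling, and any
two components of $\mathcal A$ have a bridge between them. Hence
$\mathcal A$ has at most $3+k$ components. Each is therefore an isolated
point or an arc, and without an arc we obtain (a).

Suppose that an arc is followed by another contact. Since $\gamma=0$ at the
exit of the arc, the bridge starting there is rising. By
Lemma~\ref{lem:escape}, at most $1+k_T$ points of $\mathcal A$ follow the
arc. In particular, no second arc follows. Time reversal completes (b).

Inside the arc, $b=0$, so \eqref{eq:gap} shows that $\mu$ has the density
$\Lambda=-f/2=4E-5\norm{\ddot r}^2$. This is \eqref{eq:density}, and
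$0\le\Lambda\le4E$. The rest of $\mu$ sits on finitely many points, so
$\mu$ is finite.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dimension}}
\label{app:dimension}

\begin{proof}
Let $\mu\ge0$ be finite. The scalar solutions $y\in H^2$ of $D^4y=y\mu$ are
the continuous solutions of
\[
 y(t)=P(t)+\int_{(0,t)}\frac{(t-s)^3}{6}\,y(s)\dd\mu(s),
 \qquad P\text{ a polynomial of degree at most }3 .
\]
In the norm $\sup_te^{-\alpha t}|y(t)|$, the integral operator has norm at
most $\alpha^{-3}\mu((0,T))$, which is below one for large $\alpha$. So
each $P$ gives exactly one solution, by a Neumann series, and the solution
space has dimension four. The solution $y_*$ with $P=t^3$ is nonnegative.
Hence $\dot y_*(0)=0$ and $\dot y_*(T)\ge3T^2$.

It follows that $y\mapsto\dot y(0)$ and $y\mapsto\dot y(T)$ are independent
functionals. Let $V_\mu$ be the space of solutions with $\dot y(0)=0$ if
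$k_0=0$, and with $\dot y(T)=0$ if $k_T=0$. Then
\[
 \dim V_\mu=2+k .
\]
Clamped solutions have $P\in\operatorname{span}\{t^2,t^3\}$, and $y_*$ is
not clamped. So the clamped solutions form a space of dimension at most
one.

For a stationary $r$, the rank of the linear map $e\mapsto\inner{e,r}$
equals the dimension of the span of $r([0,T])$. This map sends $\R^d$ into
$V_\mu$, and $W^\perp$ into the clamped solutions. Both bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:certificate}}

Since $\mu$ is finite, \eqref{eq:EL} can be tested with any clamped $H^2$
function. For a clamped $h$, scalar or vector valued, put
$Q[h]=\norm{\ddot h}_{L^2}^2-\int\norm h^2\dd\mu$. Thus $\rho(\mu)\le1$
means $Q\ge0$. If $r$ is stationary and $q=r+h$, testing with $h$ gives the
cost identity of \cite{ktd}:
\begin{equation}\label{eq:cost}
 \norm{\ddot q}_{L^2}^2-\norm{\ddot r}_{L^2}^2
 =\norm{\ddot h}_{L^2}^2+2\int\inner{r,h}\dd\mu
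 =Q[h]+\int\bigl(\norm q^2-1\bigr)\dd\mu .
\end{equation}
We also need a standard Perron--Frobenius argument.

\begin{lemma}\label{lem:sign}
If $\rho(\mu)\le1$, a nonzero clamped solution $z$ of $D^4z=z\mu$ has no
zero in $(0,T)$.
\end{lemma}

\begin{proof}
We have $z=\int G(\cdot,s)z(s)\dd\mu(s)$, so $z\ne0$ in $L^2(\mu)$. In that
space,
\[
 \norm z^2=\inner{z,Kz}\le\inner{|z|,K|z|}\le\norm z^2 .
\]
Equality and $G>0$ force $z$ to have one sign $\mu$-almost everywhere. The
integral formula then makes the sign strict on $(0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
(i) For feasible $q$, both terms on the right of \eqref{eq:cost} are
nonnegative. If $q$ is a minimizer, both vanish. Then $\norm q=1$ on
$\supp\mu$. Moreover $h$ minimizes $Q$, so $D^4h=h\mu$ and $D^4q=q\mu$. If
$\rho(\mu)<1$, then $Q[h]=0$ forces $h=0$.

\smallskip
(ii) By Proposition~\ref{prop:dimension}, some unit vector $e$ is
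orthogonal to the image of the local minimizer $r$. For
$\phi\in C_c^\infty(0,T)$ and small $\varepsilon$, put
\[
 q_\varepsilon=\bigl(1-\varepsilon^2\phi^2/\norm r^2\bigr)^{1/2}\,r
 +\varepsilon\phi e .
\]
Then $\norm{q_\varepsilon}=\norm r$ pointwise, and
$q_\varepsilon-r=\varepsilon\phi e+O(\varepsilon^2)$ in $H^2$. Local
minimality and \eqref{eq:cost} give
$0\le\varepsilon^2Q[\phi]+O(\varepsilon^3)$. By density, $Q\ge0$ on
$\mathcal H$.

\smallskip
(iii) Solve \eqref{eq:problem} with the same datum in
$\R^{\max\{d,5\}}\supseteq\R^d$. A global minimizer $r$ is certified by
(ii). Let $U\supseteq W$ be the span of its image. If $\dim U\le d$, an
orthogonal map fixing $W$ pointwise sends $U$ into $\R^d$. It preserves the
datum and the multiplier, so it gives the required trajectory.

By Proposition~\ref{prop:dimension}, $\dim U\le d$ holds if $d\ge2+k$ or
$W\ne\R^d$. In the remaining case we show that $U=W$. Otherwise, a
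coordinate of $r$ orthogonal to $W$ is a nonzero clamped solution $z$. Test
the equation of $r$ with $z$, and the equation of $z$ with $r-\bar r$.
Subtracting gives
\[
 \int z\,\bar r\dd\mu=\int_0^T\ddot z\,\ddot{\bar r}\dd t=0 .
\]
Since $\mu\ne0$, this contradicts Lemma~\ref{lem:sign} and
$\inner{e,\bar r}>0$.

\smallskip
(iv) As $\mathcal D_{0,1}\subseteq\mathcal D_{1,1}$, it suffices to treat
$d=1+k$ with $k\in\{1,2\}$. By time reversal we may assume $k_T=1$. Fix
$0<t_1<t_2<T$, and choose $m>0$ so that
$\mu=m(\delta_{t_1}+\delta_{t_2})$ has $\rho(\mu)=1$.

We first build a stationary trajectory that spans $\R^{2+k}$. The elements
of $V_\mu$ that vanish at $t_1$ and $t_2$ are the cubics with these roots,
subject to $\dot y(0)=0$ if $k=1$. They form a space $V^0$ of dimension
$k$, which contains
\[
 y_0=(t-t_1)(t-t_2)\Bigl(t+\frac{t_1t_2}{t_1+t_2}\Bigr).
\]
Since $\dim V_\mu=2+k$, there are $y_1,y_2\in V_\mu$ with
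$y_i(t_l)=\delta_{il}$. Adding multiples of $y_0$, we arrange
$\dot y_i(t_i)=0$. The $C^2$ function $y_1^2+y_2^2-1$ then vanishes with
its derivative at $t_1$ and $t_2$, so its quotient by $y_0^2$ is bounded on
$[0,T]\setminus\{t_1,t_2\}$. Put
\[
 r=(y_1,y_2,My_0)\ \text{ if }k=1,\qquad
 r=(y_1,y_2,My_0,y_3)\ \text{ if }k=2,
\]
where $y_0,y_3$ is a basis of $V^0$ in the second case. For large $M$, we
have $\norm r>1$ on $[0,T]\setminus\{t_1,t_2\}$ and $\norm{r(t_i)}=1$. Thus
$r$ is certified, and its coordinates form a basis of $V_\mu$.

As $K$ has the eigenvalue one, $V_\mu$ contains a nonzero clamped solution.
After scaling, it equals $z=\inner{e,r}$ for a unit vector $e$. The datum
of $r$ therefore lies in $e^\perp\cong\R^{1+k}$. It is feasible there
because its endpoints are strictly separated.

Suppose that this datum has a certified trajectory $q$ in $e^\perp$. By
(i), $q$ and $r$ are global minimizers in $\R^{2+k}$ with the same
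multiplier. The clamped solutions are the multiples of $z$, so $q=r+z\zeta$
for a vector $\zeta$. Then
\[
 \norm q^2-\norm r^2=zy,\qquad
 y=\inner{2\zeta+\norm\zeta^2e,\,r}\in V_\mu .
\]
Both trajectories touch the sphere tangentially at $t_1$ and $t_2$, and
$z(t_i)\ne0$ by Lemma~\ref{lem:sign}. So $y$ has double zeros at $t_1$ and
$t_2$. It lies in $V^0$, hence is a cubic, hence vanishes. Independence of
the coordinates of $r$ gives $2\zeta+\norm\zeta^2e=0$, so
$\zeta\in\{0,-2e\}$. Then $\inner{e,q}=\pm z\ne0$, a contradiction.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:catalogue} and~\ref{thm:regime}}

Call a stationary trajectory \emph{regular} if
\begin{itemize}
\item $\norm{r_0},\norm{r_T}>1$ and $\int G(t,t)\dd\mu(t)<1$;
\item every isolated contact has positive mass and $\gamma>0$;
\item $\Lambda>0$ on the closed arc, if there is one.
\end{itemize}
By \eqref{eq:trace} and Theorem~\ref{thm:certificate}(i), a regular
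trajectory is the unique global minimizer. It stays regular when embedded
in a higher dimension.

\begin{lemma}[Realization]\label{lem:realization}
Every $\pi\in\mathfrak L$ is the pattern of a regular planar trajectory
with datum in $\mathcal D$.
\end{lemma}

\begin{proof}
A constant trajectory outside the closed disk realizes F. Regularity is
invariant under translation and scaling of time, so we may work on any
interval. We perturb the cubic
\[
 r^\circ(t)=\Bigl(1-\frac{t^2}2,\ t-\frac{t^3}8\Bigr),\qquad
 \norm{r^\circ(t)}^2=1+\frac{t^6}{64}.
\]
We first split its contact into a short \emph{core}, depending on a small
$\varepsilon>0$. We then attach a cubic \emph{tail} on each side.

\smallskip
\emph{Step 1: a core of type PPP.}
On $[-\varepsilon,\varepsilon]$, let
$r=(1-\sigma t^2+\lambda|t|^3,\ t-\nu t^3)$. Put $\kappa=\lambda^2+\nu^2$
and $q_0=\varepsilon^2/128$. The gap is even. For $t\ge0$ it equals
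$t^2(t-\varepsilon)^2(q_0+q_1t+\kappa t^2)$ exactly when
\begin{align*}
 1-2\sigma&=\varepsilon^2q_0,&
 2\lambda&=\varepsilon^2q_1-2\varepsilon q_0,\\
 \sigma^2-2\nu&=q_0-2\varepsilon q_1+\varepsilon^2\kappa,&
 -2\sigma\lambda&=q_1-2\varepsilon\kappa .
\end{align*}
The first row defines $\sigma$ and $\lambda$. At $\varepsilon=0$, the
second row reads $\frac14-2\nu=0$ and $q_1=0$. The implicit function
theorem gives a smooth solution $(\nu,q_1)$ for small $\varepsilon$, with
\[
 \nu=\frac18+O(\varepsilon),\qquad
 q_1=\frac{\varepsilon}{32}+O(\varepsilon^2),\qquad
 \lambda=\frac{\varepsilon^3}{128}+O(\varepsilon^4).
\]
For small $\varepsilon>0$, the gap is thus positive except for tangential
contacts at $0$ and $\pm\varepsilon$, where $\gamma>0$. The middle contact
has mass $12\lambda>0$.

\smallskip
\emph{Step 2: a core of type PAP.}
On $[-\varepsilon,\varepsilon]$, let $r=(\cos\theta,\sin\theta)$, where
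$w=\dot\theta$ solves the arc equation of \cite[Proposition~A.10]{ktd},
\[
 \ddot w=2w^3-\Gamma,\qquad \theta(0)=0,\quad w(0)=1,\quad \dot w(0)=0 .
\]
Differentiation gives $r^{(4)}=\Lambda r$ with the even function
$\Lambda=4\Gamma w-7w^4-3\dot w^2$. For $\Gamma=7/4$, the derivatives of
$r$ and $r^\circ$ at $0$ agree through order three, and $\Lambda(0)=0$,
$\ddot\Lambda(0)=-45/8$.

Leave the circle at $t=\varepsilon$ along a cubic, with an atom of mass
$m=3\varepsilon^2q$. On the arc we have $f=-2\Lambda$,
$\dot\Lambda=-10\inner{\ddot r,r^{(3)}}$, and $\inner{r,\ddot r}=-w^2$.
With $\kappa=\norm{r^{(3)}(\varepsilon^+)}^2/36$, it follows that
\[
 b(\varepsilon+s)=\frac m3s^3-\frac{\Lambda(\varepsilon)}{12}s^4
 -\Bigl(\frac{\dot\Lambda(\varepsilon)}{60}
 +\frac{mw(\varepsilon)^2}{6}\Bigr)s^5+\kappa s^6 .
\]
This equals $s^3(s-\varepsilon)^2(q+\kappa s)$ exactly when
\[
 \Lambda(\varepsilon)=12\varepsilon(2q-\varepsilon\kappa),\qquad
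 q=2\varepsilon\kappa-\frac{\dot\Lambda(\varepsilon)}{60}
 -\frac{\varepsilon^2q\,w(\varepsilon)^2}{2}.
\]
At $\varepsilon=0$, these equations read $4\Gamma-7=0$ and $q=0$. The
implicit function theorem gives a smooth solution $(\Gamma,q)$, with
\[
 \kappa=\frac1{64}+O(\varepsilon),\qquad
 q=\frac\varepsilon8+O(\varepsilon^2).
\]
So $m>0$ and $\Lambda(\varepsilon)>0$ for small $\varepsilon>0$. As
$\Lambda$ is even and concave on $[-\varepsilon,\varepsilon]$, it is
positive there. The cubic has positive gap until it touches the circle at
$2\varepsilon$, where $\gamma>0$. Extend it to $[-2\varepsilon,2\varepsilon]$
by reversing time and reflecting in the first axis.

\smallskip
\emph{Step 3: the other cores.}
Restrict either core to the interval $[t_-,t_+]$ spanned by a block of
consecutive contacts; this may be a single point. We obtain cores of the
seven types
\[
 \mathrm P,\ \mathrm{PP},\ \mathrm{PPP},\
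 \mathrm A,\ \mathrm{PA},\ \mathrm{AP},\ \mathrm{PAP}.
\]
As $\varepsilon\to0$, the times $t_\pm$ and the mass inside the core tend
to zero. The derivatives of $r$ through order three tend uniformly to those
of $r^\circ$ at $0$.

\smallskip
\emph{Step 4: the tails.}
Use the positively oriented frame with first vector $r(t_+)$. Continue the
core by
\[
 r(t_++s)=(1-\sigma s^2+js^3,\ ws+\alpha s^2-\nu s^3).
\]
Continuity of velocity, acceleration, and tangential jerk fixes the
coefficients $(\sigma,w,\alpha,\nu)$, which tend to
$(\frac12,1,0,\frac18)$. The coefficient $j$ is free, and the tail adds the
mass $6j+o(1)$ at $t_+$. The gap is $\gamma(t_+)s^2+s^3g(s)$, where
$0\le\gamma(t_+)\to0$ and the cubic polynomial $g$ tends to
\[
 g_j(s)=2j-js^2+\Bigl(j^2+\frac1{64}\Bigr)s^3 .
\]
We make one of two choices.

\emph{Stopping tail.} Let $s$ be the positive root of
$w+2\alpha s-3\nu s^2$, and take $j=2\sigma/(3s)$. The tail then ends with
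zero velocity. In the limit,
\[
 s=s_{\mathrm S}=\sqrt{8/3},\qquad j=j_{\mathrm S}=1/\sqrt{24}.
\]
The polynomial $g_{j_{\mathrm S}}$ decreases on $[0,s_{\mathrm S}]$, and
$s_{\mathrm S}^3\,g_{j_{\mathrm S}}(s_{\mathrm S})=40/81>0$. For small
$\varepsilon$, the gap is therefore positive after $t_+$, up to and
including the endpoint.

\emph{Returning tail.} Set
\[
 s_{\mathrm R}=\sqrt6,\qquad j_{\mathrm R}=\frac{2-\sqrt{5/8}}{6\sqrt6}.
\]
With $j=j_{\mathrm R}$, the limiting tail passes through the unit vector
$(-\sqrt{5/8},\sqrt{3/8})$ at $s_{\mathrm R}$. Thus
$g_{j_{\mathrm R}}(\sqrt6)=0$, that is,
$j_{\mathrm R}^2+\frac1{64}=2j_{\mathrm R}/(3\sqrt6)$. Hence
\[
 g_{j_{\mathrm R}}(s)=\Bigl(j_{\mathrm R}^2+\frac1{64}\Bigr)
 \bigl(s-\sqrt6\bigr)^2\Bigl(s+\frac{\sqrt6}2\Bigr).
\]
At this double zero, the limiting gap satisfies $\partial_s^2b>0$ and
$\partial_jb=-2s_{\mathrm R}^3\sqrt{5/8}\ne0$. For small $\varepsilon$, the
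implicit function theorem solves $b=\partial_sb=0$ for
$(j,s)\to(j_{\mathrm R},s_{\mathrm R})$. The gap is positive between $t_+$
and this new contact: near the contact by strict convexity, and elsewhere
because $g>0$. Give the new contact the mass $\varepsilon$, and continue
for a positive time of at most $\varepsilon$. Since $\gamma>0$ at the
contact, the gap stays positive if this time is short enough.

Time reversal combined with reflection in the first axis preserves
$r^\circ$. So both tails are also available at $t_-$.

\smallskip
\emph{Step 5: the certificate.}
Let $(j_\pm,s_\pm)$ be the limiting parameters of the two chosen tails. For
small $\varepsilon$, the assembled curve is stationary and has positive
mass at $t_\pm$. Its time interval tends to $[-s_-,s_+]$, and its
multiplier tends weakly to $6(j_-+j_+)\delta_0$. By the formula in
\eqref{eq:trace},
\[
 \int G(t,t)\dd\mu\ \longrightarrow\
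 2(j_-+j_+)\Bigl(\frac{s_-s_+}{s_-+s_+}\Bigr)^3=
 \begin{cases}
  \frac49,&\text{two stopping tails},\\[3pt]
  \frac{16}{125}\bigl(5-\sqrt{5/8}\bigr),&\text{one tail of each kind},\\[3pt]
  1-\frac12\sqrt{5/8},&\text{two returning tails}.
 \end{cases}
\]
All three values are below one, so the curve is regular for small
$\varepsilon$.

A stopping tail adds no letter to the pattern and is allowed at either end.
A returning tail adds one P. It is allowed on the left if $k_0=1$, and on
the right if $k_T=1$. Combined with the seven cores, these choices give
every element of $\mathfrak L\setminus\{\mathrm F\}$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
Let $r$ be regular, with datum $\omega$. For all data near $\omega$, the
global minimizer is unique, is certified, and has the pattern of $r$.
\end{lemma}

\begin{proof}
Let $\omega_n\to\omega$, and let $r_n$ be global minimizers with
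multipliers $\mu_n$. Small corrections of $r$ near the endpoints are
feasible for $\omega_n$, and their costs tend to that of $r$. Weak
compactness and uniqueness of $r$ give $r_n\to r$ weakly in $H^2$ and
strongly in $C^1$. So the active set of $r_n$ eventually lies in any given
neighborhood of the compact set $\mathcal A\subset(0,T)$.

For $\phi\in C_c^\infty(0,T)$, stationarity gives
\begin{equation}\label{eq:mass}
 \int\phi\dd\mu_n=\int_0^T\inner{\ddot r_n,D^2(\phi r_n)}\dd t .
\end{equation}
Taking $\phi=1$ near $\mathcal A$ bounds the total masses. By
\eqref{eq:EL}, $\ddot r_n$ is then an affine function plus a uniformly
bounded and uniformly Lipschitz one. The $L^2$ bound controls the affine
part. Hence $r_n\to r$ in $C^2$, and $\mu_n\to\mu$ weakly by
\eqref{eq:mass}. In particular, $\int G(t,t)\dd\mu_n<1$ for large $n$,
which gives the certificate and uniqueness.

On a small fixed interval around an isolated contact of $r$, the gap $b_n$
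is eventually strictly convex. So $r_n$ has at most one contact there. By
weak convergence it has exactly one, with positive mass.

It remains to treat the arc. The $r_n$ are cubic on a fixed interval at
$0$, so their constants $E_n$ tend to $E$. By \eqref{eq:gap}, $f_n\to f$
uniformly. Thus $f_n<0$ on a small fixed interval $I$ around the closed
arc, for large $n$. On a bridge of $r_n$ inside $I$, two integrations by
parts would give $\int\ddot b_n^{\,2}\dd t=\int b_nf_n\dd t<0$, which is
impossible. So the active set of $r_n$ in $I$ is connected. By weak
convergence it has positive length, and it carries the density
$-f_n/2>0$. The patterns of $r_n$ and $r$ therefore agree for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:catalogue}]
Let $r$ be stationary. If it has no arc, Theorem~\ref{thm:bounds}(a) puts
its pattern in $\mathfrak L$. On an arc, $r$ solves the analytic equation
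$r^{(4)}=(4E-5\norm{\ddot r}^2)r$, so $\Lambda$ is analytic. If
$\Lambda\not\equiv0$, the whole arc lies in $\supp\mu$, and
Theorem~\ref{thm:bounds}(b) puts the pattern in $\mathfrak L$.

If $\Lambda\equiv0$, then $r$ is a cubic of constant norm on the arc, hence
a constant $n$. After an exit at a time $t_*<T$, we have
$r(t_*+s)=(1+ms^3/6)n$ with $m>0$, and no contact follows. The same holds
before the entry. So $\supp\mu$ has at most two points, and the pattern is
again in $\mathfrak L$.

For the converse, embed the trajectory of Lemma~\ref{lem:realization} in
$\R^d$ and apply Lemma~\ref{lem:stability}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regime}]
Let $\omega\in\mathcal R_\pi$. By Theorem~\ref{thm:certificate}(i), the
global minimizers are exactly the certified trajectories, and they share
one multiplier. They therefore share the pattern $\pi$, and the regions are
disjoint. Theorem~\ref{thm:catalogue} gives the nonempty interiors. It also
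shows that the union of the regions is the set of data with a certified
trajectory. By Theorem~\ref{thm:certificate}(iii) and~(iv), this set equals
$\mathcal D$ if and only if $d\ge2+k$.
\end{proof}

\end{document}
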